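# A Stabilizing Emphasis Critic Needs Exponentially Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features a linear emphasis critic needs to stabilize off-policy TD as the target policy varies. With $d$ value features and horizon $H=1/(1-\gamma)$, the answer is $\binom{d+H}{d}^{\Theta(1)}$. For fixed $d$ it is $\Theta(H^{(d-1)/2})$. The lower bound holds even if the features are designed with full knowledge of the MDP, every importance ratio is within 1% of one, and the true emphasis is within 1% of a constant. We also show that positive weightings from a nonlinear critic of any fixed size must span an exponentially large range.

## 1. Introduction

Emphatic TD (Sutton et al., 2016; Yu, 2015) makes off-policy linear TD converge by weighting each update with a single scalar, the followon trace. This trace, however, can have unbounded variance. To avoid it, Zhang et al. (2020) learn its limiting conditional expectation, the *emphasis*, with a linear *emphasis critic*. They use this critic to weight the actor in COF-PAC and the value updates in GEM-ETD. Learned state weightings have since been used in deep RL (Jiang et al., 2022) and in fitted Q-evaluation (van der Laan & Kallus, 2026a).

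There is a gap between the guarantees for the trace and for the critic. The trace stabilizes TD with arbitrary features. Zhang et al. note that GEM-ETD converges when the emphasis is exactly representable, and Jiang et al. allow a sufficiently small, problem-dependent error. Stability, though, concerns only a $d\times d$ matrix. One may therefore hope that polynomially many well-chosen emphasis features always contain *some* stabilizing weighting, at least when they approximate the emphasis well.

In this paper, we show that they do not, and we find the right number of features up to a constant factor in the exponent. Against any smaller feature space, we construct a target policy that gives the projected Bellman operator the same spurious eigenvalue under *every* weighting in the space. The obstruction therefore does not depend on how the emphasis critic is trained or regularized. Nor does it come from poor coverage, since the target and behavior policies have nearly the same action probabilities and state distributions.

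## 2. Background

We consider a finite MDP with state space $\mathcal S$, transition kernel $p$, reward $r(s,a,s')$ and discount $\gamma$, and set $H\doteq1/(1-\gamma)$. A fixed behavior policy $\mu$ has stationary distribution $d_\mu$, and $D\doteq\mathrm{diag}(d_\mu)$. Unless indicated otherwise, $\mathbb E$ averages over $s\sim d_\mu$. A target policy $\pi$ has transition matrix $P_\pi$, expected reward $r_\pi$, value function $v_\pi$ and importance ratio $\rho\doteq\pi/\mu$. With unit interest, its emphasis is
$$m_\pi\doteq D^{-1}(I-\gamma P_\pi^\top)^{-1}D1 .$$
The positive constants $c_\delta,H_\delta$ depend only on $\delta$ and may differ between statements. All proofs are deferred to the appendix.

**Policy Evaluation:** Let $x:\mathcal S\to\mathbb R^d$ be the value features, $X$ the feature matrix, and $y_\pi\doteq P_\pi x$ the expected next feature. For a *weighting* $m\in\mathbb R^{\mathcal S}$, possibly signed, define
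$$C_m\doteq\mathbb E[m\,xx^\top],\qquad A_m\doteq\mathbb E[m\,x(x-\gamma y_\pi)^\top],\qquad b_m\doteq\mathbb E[m\,r_\pi x].$$
The expected dynamics of $m$-weighted TD(0) are $\dot\nu=b_m-A_m\nu$. GEM-ETD takes $m$ to be the output of the emphasis critic. Weighted fitted value iteration is $\nu_{t+1}=\nu_t+C_m^{-1}(b_m-A_m\nu_t)$.

An emphasis critic with $k$ features is a subspace $\mathcal M\subseteq\mathbb R^{\mathcal S}$ of dimension at most $k$. We say that $\mathcal M$ *stabilizes* $\pi$ if, for some $m\in\mathcal M$, all eigenvalues of $A_m$ have positive real part. This definition gives the critic an oracle for choosing its weights.

**Control:** In an actor-critic, $\pi=\pi_\theta$ changes while the features stay fixed, so one space $\mathcal M$ must serve many policies. COF-PAC leaves its value critic unweighted. Its limiting actor update is
$$\hat g(\theta)=\textstyle\sum_s d_\mu(s)\hat m_\theta(s)\sum_a\nabla\pi_\theta(a|s)\hat q_\theta(s,a),$$
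where $\hat q_\theta$ is linear in state-action features $\tilde X$. Without regularization, $\hat m_\theta=XA_1^{-\top}X^\top D1$, where $A_1$ is $A_m$ at $m\equiv1$.

To bound the bias of $\hat g$, Zhang et al. (2020, Assumption 4) require $A_1$ to be nonsingular and impose the condition of Kolter (2011),
$$\begin{bmatrix}X^\top DX&X^\top P_{\pi_\theta}^\top DX\\ X^\top DP_{\pi_\theta}X&X^\top DX\end{bmatrix}\succeq0. \tag{1}$$
They require the same of the state-action analogues $\tilde X,\tilde D,\tilde P_{\pi_\theta}$.

### 2.1 Assumptions

**Assumption 1.** The behavior chain is ergodic, $\mu$ gives every action positive probability, and $X$ has full column rank.

Every MDP below comes with a behavior policy and features satisfying Assumption 1.

**Definition 1.** For $\delta\in(0,1]$, a policy $\pi$ is *$\delta$-close* if $|\rho(s,a)-1|\le\delta$ and $|m_\pi(s)/H-1|\le\delta$ for all $s,a$.

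**Definition 2.** $k_\delta(d,H)$ is the least $k$ such that every MDP with horizon $H$ and at most $d$ value features has an emphasis critic with $k$ features that stabilizes all $\delta$-close policies.

**Remark 1.** The space $\mathcal M$ may depend on the whole MDP and need not consist of functions of $x$. The constant feature alone approximates the emphasis of every $\delta$-close policy to within $\delta H$ at every state.

## 3. Spurious Eigenvalues

**Motivation:** Condition (1) is not a useful substitute for reweighting the value critic. When the critics have a bias feature, it stops the actor altogether.

**Proposition 1.** *Suppose the column spaces of $X$ and $\tilde X$ contain the constant function. Suppose also that (1), the nonsingularity of $A_1$, and their state-action analogues hold on an open set of $\theta$. Then on that set, without regularization, $\hat m_\theta\equiv H$ and $\hat g(\theta)=0$.*

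The natural remedy is to let the weighting follow the policy, as GEM-ETD does. We now show what this costs.

**Construction:** A critic $\mathcal M$ sees the dynamics only through the test functions
$$U\doteq\mathrm{span}\{m\,x_i: m\in\mathcal M,\ i\le d\},\qquad \dim U\le d\dim\mathcal M. \tag{2}$$
We seek a policy under which some $f=X\nu_0$ appears, to all of $U$, to satisfy $\gamma P_\pi f=\zeta f$ with $\zeta\ge1$. This equation cannot hold where $|f|$ is largest. We make it achievable outside a small set of states, and then hide the failure on that set.

Throughout, $\tau\doteq\delta^2/27$. A *tilt* is a function $t(s,a)$ with $|t|\le\tau$ and $\sum_a\mu(a|s)t(s,a)=0$. It defines the *tilted policy* $\pi=\mu(1+t)$. The *shift* of a function $F$ at $s$ is $(P_\pi F-P_\mu F)(s)$, which depends only on $t(s,\cdot)$.

**Lemma 1.** *Let $z$ be a random index. For each $z$, let $F_z,g_z$ be vector-valued functions on $\mathcal S$ and let $B_z\subseteq\mathcal S$. Suppose that for some $G,q>0$ and $\kappa\in(0,1]$:*

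1. *$\|g_z(s)\|_\infty\le G$ for all $z,s$;*
2. *for $s\notin B_z$, every vector within $\kappa G$ of $g_z(s)$ in $\|\cdot\|_\infty$ is the shift of $F_z$ at $s$ under some tilt;*
3. *$\Pr_z(s\in B_z)\le q$ for every $s$.*

*Then for every subspace $U$ with $\dim U\le\kappa/(2q)$, there are an index $z$ and a tilted policy $\pi$ such that $\mathbb E[u\,(P_\pi F_z-P_\mu F_z-g_z)]=0$ for all $u\in U$.*

A tilted policy can still have an enormous emphasis, because its drift accumulates over $H$ steps. To remove this drift we use the *$J$-fold lift* of the MDP. Its states are pairs $(s,j)$ with a label $j\in\{1,\dots,J\}$. The action $(a,j')$ leads to $(s',j')$ with $s'\sim p(\cdot|s,a)$. The behavior policy draws $a$ from $\mu$ and, independently, $j'$ uniformly. The value features ignore the label. We write $\bar u(s)$ for the average of $u(s,j)$ over $j$.

**Lemma 2.** *Let $N\ge0$ be an integer and $J=2(N|\mathcal S|+1)$. For every tilted policy $\pi_0$ and every space $U$ of functions on the lift with $\dim U\le N$, the lift has a $\delta$-close policy $\pi$ such that*
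$$\mathbb E[u\,P_\pi\phi]=\mathbb E[\bar u\,P_{\pi_0}\phi]\qquad\text{for all }u\in U,\ \phi\in\mathbb R^{\mathcal S}.$$

The policy $\pi$ slightly prefers certain labels, and tilts in the opposite direction on them. The drift cancels under its own state distribution, but no function in $U$ correlates with the preference.

We apply the two lemmas to three MDPs: a cube with coordinate features, a sphere, and a cube with tile coding.

**Theorem 1.** *(Spurious eigenvalue) Let $d\ge2$ and $H\ge4$, and let $N$ be one of the following:*

- *(a) $N=\frac{\tau}{16}e^{\tau^2d/32}$, provided $H\ge2d$;*
- *(b) $N=\frac12\big(\frac{\tau^2H}{72d}\big)^{(d-1)/2}$;*
- *(c) $N=(d/H)^{c_\delta H}$, provided $H\ge H_\delta$ and $d\ge900H/\tau$.*

*There is an MDP with at most $d$ value features that has the following property. For every subspace $U$ with $\dim U\le N$ and every $\zeta\in[1,1+\frac1{2H}]$, there are a $\delta$-close policy $\pi$ and a nonzero $f=X\nu_0$ with*
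$$\mathbb E[u\,(\gamma P_\pi f-\zeta f)]=0\qquad\text{for all }u\in U.$$
*In case (a), moreover, $\mathbb E[u\,y_\pi]=Q\,\mathbb E[u\,x]$ for all $u\in U$. Here $Q$ is symmetric, one eigenvalue of $\gamma Q$ is $\zeta$, and the other $d-1$ are less than one.*

Now let $\dim\mathcal M\le N/d$ and take $U$ from (2). Theorem 1 gives
$$A_m\nu_0=(1-\zeta)\,C_m\nu_0\qquad\text{for every }m\in\mathcal M. \tag{3}$$
Scale $f$ so that $\max|f|=1$. The theorem does not involve the reward, so we may choose it freely. Equation (3) then has four consequences.

- **The value is not identified.** For $\zeta=1$, every $A_m$ is singular. The rewards $\pm\frac12(f(s)-\gamma f(s'))$ have the exactly representable values $\pm f/2$, yet both give $b_m=0$ for all $m\in\mathcal M$. No method that uses only the triples $(C_m,A_m,b_m)$ can distinguish them.
- **There is no error bound.** For $\zeta>1$ and reward $f(s)$, we have $|v_\pi|\le H$. But $\nu_0/(1-\zeta)$ solves $A_m\nu=b_m$ for every $m\in\mathcal M$, and its predictions are arbitrarily large as $\zeta\downarrow1$.
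- **Fitted value iteration diverges.** For $\zeta>1$ and zero reward, the iterates from $\nu_0$ are $\zeta^t\nu_0$, even if a new $m\in\mathcal M$ is chosen at each iteration.
- **TD diverges.** In case (a), $A_m=C_m(I-\gamma Q)$. If $\zeta>1$ and $C_m\succ0$, then $\det A_m<0$. Hence $A_m$ has a negative eigenvalue, and the expected dynamics diverge exponentially from almost every initialization.

## 4. The Size of a Stabilizing Emphasis Critic

To show that Theorem 1 is tight, we exhibit two spaces that always contain a stabilizing weighting. Neither needs to approximate $m_\pi$.

**Theorem 2.** *(Sufficient features) In every MDP with $d$ value features:*

- *(a) the polynomials in $x$ of degree at most $2\lfloor2\delta^2H\rfloor$ stabilize every $\pi$ with $\max_s\mathrm{Var}_\mu(\rho\,|\,s)\le\delta^2$;*
- *(b) some space of dimension at most $C^dH^{(d-1)/2}$ stabilizes every $\pi$, where $C$ is an absolute constant.*

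*In both cases the weighting can be taken positive, with $\nu^\top A_m\nu\ge(1-\sqrt\gamma)\,\nu^\top C_m\nu$ for all $\nu$.*

We can now state our main result. Define
$$\Lambda\doteq\min\{d,H\}\,\log\Big(1+\frac{\max\{d,H\}}{\min\{d,H\}}\Big),$$
which is within absolute constant factors of $\log\binom{d+\lceil H\rceil}{d}$.

**Theorem 3.** *(Size of the emphasis critic) For every $\delta\in(0,1]$, all $d\ge2$ and all $H\ge H_\delta$,*
$$e^{c_\delta\Lambda}\ \le\ k_\delta(d,H)\ \le\ e^{10\Lambda}.$$
*For fixed $d$ and $\delta$, $k_\delta(d,H)=\Theta\big(H^{(d-1)/2}\big)$ as $H\to\infty$.*

Theorem 2(b) covers all policies. So for fixed $d$, restricting attention to policies that are within 1% of the behavior policy saves only a constant factor.

**Nonlinear Critics and Small Actors:** Theorem 1 leaves two ways out. The emphasis critic could be nonlinear, or the actor could have too few parameters to express the hard policy. We rule out both for positive weightings of moderate range. Scaling $m$ by a positive constant does not affect stability, so we normalize such weightings to take values in $[1,R]$.

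**Theorem 4.** *(Weightings of bounded range) Let $d\ge2$, $H\ge2d$ and $1\le R\le e^{\tau^2d/32}/(32d)$.*

- *(a) For every $K$ there is an MDP with $d$ value features and the following property. For every set of $K$ weightings with values in $[1,R]$, some $\delta$-close policy makes $\det A_m<0$ for all of them.*
- *(b) There are an MDP with $d$ value features, a smooth actor with $d$ parameters, and $2^d$ $\delta$-close policies of this actor with the following property. If $\dim\mathcal M\le\delta^22^d/(4608\,d^2R^2)$, then at least half of these policies have $\det A_m<0$ for every $m\in\mathcal M$ with values in $[1,R]$.*

Part (a) applies to any network of fixed size and precision that maps states to weights. The actor in part (b) meets the smoothness conditions of COF-PAC. There, one feature per policy suffices, namely its true emphasis. For fixed $R\ge(1+\delta)/(1-\delta)$, part (b) shows that this trivial solution is optimal up to a factor $O_{\delta,R}(d^2)$.

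## 5. Related Work

Learned state weightings are used to stabilize value learning by Hallak & Mannor (2017), Gelada & Bellemare (2019), Zhang et al. (2020) and Jiang et al. (2022). Van der Laan & Kallus (2026a,b) give finite-sample guarantees that depend on the error in the occupancy ratio. Kolter (2011) instead searches directly for a sampling distribution that satisfies (1). These works give sufficient conditions. Our lower bound applies to any such method whose state weightings come from a fixed linear space.

The counterexamples of Baird (1995) and Kolter (2011), and the lower bounds of Perdomo et al. (2023) and Amortila et al. (2023), are built around the key matrix of one sampling distribution. We defeat an exponentially large space of reweightings at once.

The closest lower bound is that of Zanette (2021). He shows that batch RL with linear values needs $H^{\Omega(d)}$ queries even when the learner chooses where to query. We borrow from him the idea of hiding a spherical cap, which is the source of the exponent in Theorem 1(b). His learner fails because its data miss the cap. In our examples every state is sampled, the test functions may have full support and either sign, and the density ratio is nearly one. We also treat $d\gg H$ and match the bounds from above.

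Xie & Jiang (2021), Foster et al. (2022) and Jia et al. (2024) show that aliased states can make a well-covered problem behave like a poorly covered one. Lemma 2 follows this idea, but cancels the drift exactly and keeps both the action and state ratios within $1\pm\delta$.

Lemma 1 uses Auerbach bases in the way they are used for regression coresets (Dasgupta et al., 2009). The weights in Theorem 2(a) have the form familiar from iteratively reweighted least squares. Theorem 2(b) is related to the anchor states of Zanette et al. (2019).

## 6. Conclusion

A linear emphasis critic can inherit the stability guarantee of the followon trace only with $\binom{d+H}{d}^{\Theta(1)}$ features, even for nearly on-policy targets. The lower bounds do not cover weightings that depend on the history, or features that change with the policy, such as compatible features.

Our constants are far from optimal, and we have not determined the dependence on $\delta$. Theorem 2 shows that a stabilizing weighting exists, but not that the emphasis critic of Zhang et al. finds it. Whether their update can attain these bounds remains open.

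## A. Proofs

### A.1 Proof of Proposition 1

Choose $e$ with $Xe=1$. The quadratic form in (1) at $(e,-e)$ equals $1-1-1+1=0$. The matrix is positive semidefinite, so $(e,-e)$ lies in its kernel. This gives
$$X^\top P_{\pi_\theta}^\top d_\mu=X^\top d_\mu .$$
Hence $A_1^\top e=(1-\gamma)X^\top D1$, and $\hat m_\theta\equiv H$.

The same argument for state-action pairs gives $\tilde X^\top\tilde P_{\pi_\theta}^\top\tilde D1=\tilde X^\top\tilde D1$. By stationarity of $d_\mu$, the vector $\tilde P_{\pi_\theta}^\top\tilde D1$ has entries $d_\mu(s)\pi_\theta(a|s)$. So $\sum_{s,a}d_\mu(s)\pi_\theta(a|s)\tilde x(s,a)$ is constant on the open set.

Differentiating shows that $\sum_{s,a}d_\mu(s)\nabla\pi_\theta(a|s)\hat q(s,a)=0$ for every $\hat q$ in the column space of $\tilde X$. Since $\hat m_\theta$ is constant, $\hat g(\theta)=0$. ∎

### A.2 Proof of Lemma 1

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $(u_l)$ be such a basis of $U$ for the norm $\mathbb E|u|$, and put $\Phi\doteq\sum_l|u_l|$. Then $\mathbb E\Phi=\dim U$, and $|u(s)|\le\Phi(s)\,\mathbb E|u|$ for all $u\in U$.

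By condition 3, the average over $z$ of $\mathbb E[\Phi1_{B_z}]$ is at most $q\dim U\le\kappa/2$. Fix a $z$ for which it is at most $\kappa/2$, and drop the index. For $u\in U$ we get $\mathbb E[|u|1_B]\le\frac\kappa2\mathbb E|u|$. Since $\kappa\le1$, this implies
$$\mathbb E[|u|1_B]\le\kappa\,\mathbb E[|u|1_{B^c}].$$

For each coordinate $i$, the map $u1_{B^c}\mapsto\mathbb E[u\,g_i1_B]$ is therefore a well-defined linear functional on a subspace of $L^1(B^c,d_\mu)$, with norm at most $\kappa G$. By Hahn–Banach, there is a vector-valued function $e$ on $B^c$ with $\|e(s)\|_\infty\le\kappa G$ and
$$\mathbb E[u\,e\,1_{B^c}]=\mathbb E[u\,g\,1_B]\qquad\text{for all }u\in U.$$

Use the zero tilt on $B$. On $B^c$, use a tilt with shift $g+e$, which exists by condition 2. Then $P_\pi F-P_\mu F-g=e1_{B^c}-g1_B$, which is orthogonal to $U$. ∎

### A.3 Proof of Lemma 2

Under the behavior policy the labels are i.i.d. and uniform. So the lift satisfies Assumption 1, with stationary distribution $d_\mu(s)/J$. Let $t$ be the tilt of $\pi_0$, and let $\beta\doteq\delta/3$.

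*Step 1: a family of $\delta$-close policies.* Let $\sigma\in[-1,1]^J$ have mean zero and mean square $\omega\ge1/2$. Define
$$c(j)\doteq1-\frac{\sigma(j)}{\beta\omega},\qquad \rho\big((s,j),(a,j')\big)\doteq\big(1+c(j)t(s,a)\big)\big(1+\beta\sigma(j')\big). \tag{4}$$
We have $|c|\le3/\beta$, so $|ct|\le\delta/3$. Hence $\rho\in[(1-\delta/3)^2,(1+\delta/3)^2]\subseteq[1-\delta,1+\delta]$. Under the behavior policy the two factors are independent with mean one, so $\rho$ defines a policy $\pi$.

The definition of $c$ gives
$$\tfrac1J\textstyle\sum_j(1+\beta\sigma(j))=1,\qquad \tfrac1J\sum_j(1+\beta\sigma(j))\,c(j)=0 .$$
Start from the distribution $d_\pi(s,j)\doteq(1+\beta\sigma(j))\,d_\mu(s)/J$. By these identities the tilt averages out, so $s'$ has law $d_\mu$. The label $j'$ is independent of $s'$ and has law $(1+\beta\sigma)/J$. Thus $d_\pi$ is invariant under $\pi$.

The behavior distribution of the lift lies between $d_\pi/(1+\beta)$ and $d_\pi/(1-\beta)$. Applying any power of $P_\pi^\top$ preserves these bounds. Summing the series for $(I-\gamma P_\pi^\top)^{-1}$ gives
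$$1-\delta\le\frac{1-\beta}{1+\beta}\le\frac{m_\pi}{H}\le\frac{1+\beta}{1-\beta}\le1+\delta .$$
So $\pi$ is $\delta$-close. For a function $\phi$ of $s$ alone, (4) also gives
$$(P_\pi\phi)(s,j)=(P_\mu\phi)(s)+c(j)\,(P_{\pi_0}\phi-P_\mu\phi)(s). \tag{5}$$

*Step 2: choosing $\sigma$.* Require $\sum_j\sigma(j)=0$, and $\sum_j\sigma(j)u(s,j)=0$ for all $s\in\mathcal S$ and $u\in U$. These amount to at most $N|\mathcal S|+1=J/2$ homogeneous linear equations. They cut a nonempty polytope out of $[-1,1]^J$. Let $\sigma$ be a vertex of it. At least $J/2$ of its coordinates are $\pm1$, so $\omega\ge1/2$.

For this $\sigma$, we have $\frac1J\sum_ju(s,j)c(j)=\bar u(s)$. The claim now follows from (5). ∎

### A.4 Proof of Theorem 1

Put $\lambda\doteq\zeta/\gamma-1$. Since $H\ge4$, we have $0\le\lambda\le2/H$.

It suffices to prove the theorem in a base MDP with a tilted policy in place of a $\delta$-close one. Indeed, take the lift of Lemma 2 for $\lfloor N\rfloor$. Given $U$ on the lift, apply the base result to $\{\bar u:u\in U\}$, and then apply Lemma 2. The conclusion transfers because $\mathbb E[u\phi]=\mathbb E[\bar u\phi]$ for functions $\phi$ of $s$.

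In each case we verify the conditions of Lemma 1.

Cases (a) and (c) use the *$n$-cube*. Its states are $s\in\{\pm1\}^n$, its actions are $(i,b)\in\{1,\dots,n\}\times\{\pm1\}$, and $\mu$ is uniform. If $b=1$, the action flips coordinate $i$, giving the state $s^i$. Otherwise the state is unchanged. The behavior chain is ergodic and $d_\mu$ is uniform. The tilt $t(s,(i,b))=b\,t_i(s)$, with $|t_i|\le\tau$, gives
$$(P_\pi\phi-\phi)(s)=\frac1{2n}\sum_i\big(1+t_i(s)\big)\big(\phi(s^i)-\phi(s)\big). \tag{6}$$

**Case (a).** Take the $d$-cube with $x(s)=s$. By (6), $P_\mu x=(1-1/d)x$, and the shift of $x_i$ is $-t_is_i/d$. So every vector of sup norm at most $\tau/d$ is a shift of $x$.

Let $z$ be uniform on $\{\pm1\}^d$, and set
$$F_z=x,\qquad g_z=\Big(\frac1d+\lambda\Big)\frac{zz^\top}{d}\,x,\qquad B_z=\{s:|z^\top s|>\tau d/4\}.$$
Since $\lambda\le1/d$, we have $\|g_z(s)\|_\infty\le2|z^\top s|/d^2$. This is at most $G\doteq2/d$ everywhere, and at most $\tau/(2d)$ outside $B_z$. So condition 2 holds with $\kappa=\tau/4$. Hoeffding's inequality gives $q=2e^{-\tau^2d/32}$, and $\kappa/(2q)=N$.

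Lemma 1 yields $\mathbb E[u\,y_\pi]=Q\,\mathbb E[u\,x]$, where
$$Q=\Big(1-\frac1d\Big)I+\Big(\frac1d+\lambda\Big)\frac{zz^\top}d .$$
We have $\gamma Qz=\zeta z$, and the other eigenvalues of $\gamma Q$ equal $\gamma(1-1/d)<1$. Take $\nu_0=z$.

**Case (b).** Let $\epsilon\doteq1/H$. Note that $\gamma^2+\epsilon=1-\epsilon+\epsilon^2<1$. Let $\mathcal S$ be a finite set of unit vectors in $\mathbb R^d$ whose convex hull contains the closed ball of radius $\sqrt{\gamma^2+\epsilon}$ in its interior. Let $x(s)=s$. The actions are $\xi\in\{\pm1\}^d$, and $\mu$ is uniform.

The point
$$\gamma s+\sqrt{\epsilon/d}\,\big(\xi-(\xi^\top s)s\big)$$
lies in that ball. It is therefore a strictly positive convex combination of all the states. Use its coefficients as $p(\cdot|s,\xi)$. Then Assumption 1 holds.

Let $z$ be uniform on the unit sphere, and let $F_z=f=z^\top x$. Then $P_\mu f=\gamma f$. Set $g_z=(\lambda+\epsilon)f$, so that $P_\mu f+g_z=\zeta f/\gamma$ and $|g_z|\le G\doteq3\epsilon$.

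At state $s$, write $z_\perp\doteq z-(z^\top s)s$. For $|t_0|\le\tau$, the function $t_0\,\mathrm{sign}(\xi^\top z_\perp)$ is odd in $\xi$, so it is a tilt. It shifts $f$ by $t_0\sqrt{\epsilon/d}\;\mathbb E_\xi|\xi^\top z_\perp|$. Khinchin's inequality (Szarek, 1976) gives $\mathbb E_\xi|\xi^\top z_\perp|\ge\|z_\perp\|/\sqrt2$.

Hence every shift in $[-6\epsilon,6\epsilon]$ is available outside
$$B_z=\{s:\|z_\perp\|^2<\eta\},\qquad \eta\doteq72d\epsilon/\tau^2 .$$
So condition 2 holds with $\kappa=1$.

For fixed $s$, the variable $\|z_\perp\|^2$ has density proportional to $w^{(d-3)/2}(1-w)^{-1/2}$ on $(0,1)$. For $\eta\le1$, rescaling gives
$$\int_0^\eta \frac{w^{(d-3)/2}}{\sqrt{1-w}}\,dw=\eta^{(d-1)/2}\int_0^1\frac{w^{(d-3)/2}}{\sqrt{1-\eta w}}\,dw\le\eta^{(d-1)/2}\int_0^1\frac{w^{(d-3)/2}}{\sqrt{1-w}}\,dw .$$
So condition 3 holds with $q=\eta^{(d-1)/2}$, and it holds trivially if $\eta>1$. Then $\kappa/(2q)=N$.

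**Case (c).** Let $h\doteq\lfloor\tau H/16\rfloor$, and take $H_\delta$ large enough that $h\ge100/\tau$. Let $L$ be the largest integer with $25\cdot36^LH/\tau\le d$. The hypothesis on $d$ gives $L\ge1$. We use the $n$-cube with $n\doteq hL$. Note that $L\le\tau n/100$ and $\lambda\le\tau/(8h)$.

*Features.* Draw $T\doteq\lceil128\cdot9^L(n+2)/\tau^2\rceil$ independent uniform $L$-subsets of $\{1,\dots,n\}$, which we call tiles. For $I\subseteq\{1,\dots,n\}$, let $\phi_0(I)$ be the fraction of tiles contained in $I$. Let $\phi_1(I)$ be the fraction with exactly one element outside $I$.

By Hoeffding's inequality, each of these $2^{n+1}$ fractions deviates from its mean by more than $\Delta\doteq\tau3^{-L}/16$ with probability at most $2e^{-(n+2)}$. By a union bound, we can fix tiles for which no such deviation occurs.

Let the features be a basis for the span of the indicators of the $2^L$ sign patterns on each tile. Their number is at most
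$$T2^L\le385\cdot18^LhL/\tau^2\le25\cdot36^LH/\tau\le d .$$

*Shifts.* Let $z$ be uniform on $\{\pm1\}^n$ and put $I(s)\doteq\{i:s_i=z_i\}$. Define $F_z=f\doteq\phi_0(I(\cdot))$ and $f_1\doteq\phi_1(I(\cdot))$. Then $f$ lies in the feature span, and $f(z)=1$. Counting tiles gives
$$\sum_{i\in I(s)}\big(f(s^i)-f(s)\big)=-Lf(s),\qquad\sum_{i\notin I(s)}\big(f(s^i)-f(s)\big)=f_1(s).$$
By (6), $P_\mu f=f+(f_1-Lf)/(2n)$. The tilts $t_i=t_0\,1\{i\in I(s)\}$ with $|t_0|\le\tau$ achieve every shift of size at most $\tau f(s)/(2h)$. Set
$$g_z\doteq\lambda f-\frac{f_1-Lf}{2n}.$$
Then $P_\mu f+g_z=\zeta f/\gamma$, and $|g_z|\le\frac{\tau}{8h}+\frac1{2h}\le G\doteq1/h$.

*Slack.* Let $B_z\doteq\{s:\big||I(s)|-n/2\big|>\tau n/100\}$. Hoeffding's inequality gives $q=2e^{-\tau^2n/5000}$.

Fix $s\notin B_z$ and write $a=|I(s)|$, so that $a-L+1\ge0.48n$. Over the random tiles, the means of $f(s)$ and $f_1(s)$ are, respectively,
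$$\bar f=\binom aL\Big/\binom nL\ge3^{-L}\qquad\text{and}\qquad L\bar f\,\frac{n-a}{a-L+1}.$$
The last fraction differs from one by at most $(3\tau n/100)/(0.48n)=\tau/16$. Since $\Delta\le\tau\bar f/16$, we obtain $f(s)\ge\frac{15}{16}\bar f$ and
$$|f_1(s)-Lf(s)|\le\frac{\tau L\bar f}{16}+(1+L)\Delta\le\frac{3\tau L\bar f}{16}\le\frac{\tau Lf(s)}5 .$$
Hence $|g_z(s)|\le(\frac18+\frac1{10})\tau f(s)/h\le\tau f(s)/(4h)$. The unused range of shifts is at least $\tau f(s)/(4h)\ge\tau3^{-L}/(5h)$. So condition 2 holds with $\kappa=\tau3^{-L}/5$.

*Size.* For $H_\delta$ large enough,
$$\frac{\kappa}{2q}=\frac{\tau}{20}\,3^{-L}e^{\tau^2hL/5000}\ge e^{\tau^2hL/10^4}.$$
We have $h\ge\tau H/32$. Maximality of $L$ gives $\log(d/H)\le\log(25/\tau)+(L+1)\log36$, which is $O_\delta(L)$ because $L\ge1$. Therefore $\kappa/(2q)\ge(d/H)^{c_\delta H}$. ∎

### A.5 Proof of Theorem 2

Write $y=y_\pi$, $\epsilon=1/H$, and $\|x\|_\Xi^2=x^\top\Xi x$ for $\Xi\succeq0$. Both spaces $\mathcal M$ will contain the constants. Let $\mathcal M_+\doteq\{u\in\mathcal M:u\ge0,\ \mathbb Eu=1\}$, which is compact and convex.

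We claim that for every $\Xi\succeq0$ of trace one, some $u\in\mathcal M_+$ satisfies
$$\max\big\{\mathbb E[u\|y\|_\Xi^2],\ \mathbb E\|y\|_\Xi^2\big\}\le e^{\epsilon/2}\,\mathbb E[u\|x\|_\Xi^2]. \tag{7}$$

*The claim implies the theorem.* For $m=u+\epsilon/2$, (7) gives
$$\mathbb E[m\|y\|_\Xi^2]\le(1+\epsilon/2)\,e^{\epsilon/2}\,\mathbb E[m\|x\|_\Xi^2]\le\gamma^{-1}\mathbb E[m\|x\|_\Xi^2].$$
The function $\mathrm{tr}\,\Xi\,(C_m-\gamma\mathbb E[m\,yy^\top])$ is affine in each of $u$ and $\Xi$. By the minimax theorem, a single $u\in\mathcal M_+$ makes it nonnegative for all $\Xi$. For that $u$, we have $\gamma\mathbb E[m\,yy^\top]\preceq C_m$.

Cauchy–Schwarz now gives $\gamma\mathbb E[m(\nu^\top x)(\nu^\top y)]\le\sqrt\gamma\,\nu^\top C_m\nu$, which is the stated inequality. Since $C_m\succ0$, all eigenvalues of $A_m$ have positive real part.

*Proof of the claim in case (a).* Let $\ell\doteq2\lfloor2\delta^2H\rfloor+2\ge4\delta^2H$ and $\ell'\doteq\ell/(\ell-1)\in(1,2]$. Concavity gives $\rho^{\ell'-1}\le1+(\ell'-1)(\rho-1)$. Multiplying by $\rho$ and averaging over actions yields $\mathbb E_\mu[\rho^{\ell'}|s]\le1+\delta^2/(\ell-1)$.

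By the triangle inequality and Hölder's inequality,
$$\|y(s)\|_\Xi\le\mathbb E_\mu\big[\rho\,\|x(s')\|_\Xi\,\big|\,s\big]\le e^{\delta^2/\ell}\big((P_\mu\|x\|_\Xi^\ell)(s)\big)^{1/\ell}.$$
Since $d_\mu$ is stationary for $P_\mu$,
$$\big(\mathbb E\|y\|_\Xi^\ell\big)^{2/\ell}\le e^{\epsilon/2}\big(\mathbb E\|x\|_\Xi^\ell\big)^{2/\ell}. \tag{8}$$

Take $u\doteq\|x\|_\Xi^{\ell-2}/\mathbb E\|x\|_\Xi^{\ell-2}$, with $u=1$ if $\ell=2$. This is a polynomial of the allowed degree. Its denominator is positive because $X$ has full column rank.

Hölder's inequality and (8) give $\mathbb E[\|x\|_\Xi^{\ell-2}\|y\|_\Xi^2]\le e^{\epsilon/2}\mathbb E\|x\|_\Xi^\ell$, which is the first bound in (7). The second follows from (8) and two applications of Jensen's inequality:
$$\mathbb E\|y\|_\Xi^2\le\big(\mathbb E\|y\|_\Xi^\ell\big)^{2/\ell},\qquad \big(\mathbb E\|x\|_\Xi^\ell\big)^{2/\ell}\le\frac{\mathbb E\|x\|_\Xi^\ell}{\mathbb E\|x\|_\Xi^{\ell-2}}=\mathbb E[u\|x\|_\Xi^2].$$

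*Proof of the claim in case (b).* We use the following theorem of Naszódi et al. (2020). For every convex body $\mathcal K\subset\mathbb R^d$ with centroid at the origin and every $\eta\in(0,\frac12)$, some polytope $\mathcal P$ with at most $e^{O(d)}\eta^{-(d-1)/2}$ vertices satisfies $(1-\eta)\mathcal K\subseteq\mathcal P\subseteq\mathcal K$.

Apply it to $\mathcal K=\mathrm{conv}\{\pm x(s)\}$ with $\eta=\epsilon/8$, and note that $1-\eta\ge e^{-\epsilon/4}$. By Carathéodory's theorem, each vertex is a convex combination of $d+1$ points $\pm x(s)$. So there is a set $Z$ of at most $e^{O(d)}H^{(d-1)/2}$ states with
$$\mathcal K\subseteq e^{\epsilon/4}\,\mathrm{conv}\{\pm x(s):s\in Z\}.$$

Let $\mathcal M$ be spanned by the constant function and the indicators of the states in $Z$. Given $\Xi$, let $s^*$ maximize $\|x(s)\|_\Xi$ over $Z$, and put $u=1_{\{s^*\}}/d_\mu(s^*)$. Every $y(s)$ lies in $\mathcal K$, so $\|y(s)\|_\Xi^2\le e^{\epsilon/2}\|x(s^*)\|_\Xi^2$. This proves (7). ∎

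### A.6 Proof of Theorem 3

*Upper bound.* A $\delta$-close policy satisfies the variance condition of Theorem 2(a). The polynomials of degree at most $4H$ in $d$ variables form a space of dimension at most
$$\min\big\{(e(1+4H/d))^d,\ (e(1+d/(4H)))^{4H}\big\}\le e^{10\Lambda}.$$

*Lower bound.* By (3) with $\zeta=1$, each case of Theorem 1 gives $k_\delta(d,H)>N/d$. Let $\Gamma\doteq(1152/\tau^2)^2$. There are three regimes.

- If $H\ge\Gamma d$, use case (b). Since $2d\le4^{d-1}$,
$$N/d\ge\Big(\frac{\tau^2H}{1152\,d}\Big)^{(d-1)/2}\ge(H/d)^{d/8}.$$
- If $d\ge\Gamma H$, use case (c). For $H_\delta$ large enough, $N/d\ge(d/H)^{c_\delta H/2}$.
- Otherwise, $\Lambda\le H\log(1+\Gamma)$. Use case (a) with $d'=\min\{d,\lfloor H/2\rfloor\}\ge H/\Gamma$ features. For $H_\delta$ large enough, $k_\delta(d,H)\ge k_\delta(d',H)\ge e^{\tau^2d'/64}$.

Each bound is at least $e^{c_\delta\Lambda}$ after decreasing $c_\delta$. The statement for fixed $d$ follows from Theorems 1(b) and 2(b). ∎

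### A.7 Proof of Theorem 4

Take the $d$-cube with $x(s)=s$. Let $z$ be the all-ones vector, $f\doteq z^\top x$, and $B\doteq\{|f|>\tau d/4\}$. As in case (a) of Theorem 1, there is a tilt $t$ that is zero on $B$ and shifts $x$ by $2fz/d^2$ outside $B$.

Lift the cube, with $J$ even. For $\sigma\in\{\pm1\}^J$ of mean zero, (4) defines a $\delta$-close policy $\pi_\sigma$ with $c=1-\sigma/\beta$. Put $h_i\doteq x_if1_{B^c}$, and note that $\mathbb Eh_i^2\le d$.

We claim that $\det A_m<0$ under $\pi_\sigma$ whenever $1\le m\le R$ and
$$\max_i|\mathbb E[m\sigma h_i]|\le\beta/16. \tag{9}$$

Let $\alpha\doteq1/H+\gamma/d$. By (5),
$$A_m=\alpha C_m-\frac{2\gamma}{d^2}(C_mz-e)z^\top,\qquad e_i\doteq\mathbb E[m\,x_if1_B]+\beta^{-1}\mathbb E[m\sigma h_i].$$
The first term of $e_i$ is at most $2Rd\,e^{-\tau^2d/32}\le1/16$ in absolute value, so $\|e\|_\infty\le1/8$. Since $C_m\succeq\mathbb E[xx^\top]=I$, we get $|z^\top C_m^{-1}e|\le d/8$. The matrix determinant lemma gives
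$$\frac{\det A_m}{\alpha^{d-1}\det C_m}=\alpha-\frac{2\gamma}{d^2}\big(d-z^\top C_m^{-1}e\big)\le\frac1H-\frac{3\gamma}{4d}<0,$$
where the last step uses $H\ge2d$ and $\gamma\ge3/4$. This proves the claim. It remains to ensure (9).

**Part (a).** Let $\sigma(2l)=-\sigma(2l-1)$ be independent random signs. For a fixed $m$ with values in $[1,R]$, the quantity $\mathbb E[m\sigma h_i]$ is a sum of $J/2$ independent signs with coefficients at most $R\sqrt d/J$ in absolute value.

By Hoeffding's inequality and a union bound, (9) fails for one of the $K$ weightings with probability at most
$$2dK\exp\Big(-\frac{\beta^2J}{256R^2d}\Big).$$
This is less than one for a sufficiently large $J$ that depends only on $d,K,R,\delta$.

**Part (b).** Index the labels by $(j_0,\dots,j_d)\in\{\pm1\}^{d+1}$. For $\theta\in\mathbb R^d$, set
$$\sigma_\theta(j)\doteq j_0\prod_{l=1}^d\big(\cos^2\theta_l+j_l\sin^2\theta_l\big).$$
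This function has mean zero and takes values in $[-1,1]$. Define $\pi_\theta$ by the formula for $\rho$ in (4), with $\sigma=\sigma_\theta$ and $c=1-\sigma_\theta/\beta$. Its probabilities are bounded away from zero. They are trigonometric polynomials in $\theta$, so their derivatives of each order are bounded.

When each $\sin^2\theta_l$ is $0$ or $1$, the function $\sigma_\theta$ is a parity. This gives $2^d$ distinct parities $\sigma$, and hence $2^d$ policies that are $\delta$-close.

For fixed $i$, the $2^d$ functions $\sigma h_i$ are orthogonal in $L^2(d_\mu)$ and have squared norm at most $d$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$ in this space. Bessel's inequality, applied to an orthonormal basis of $\mathcal M$, gives
$$\sum_\sigma\sum_i\|\Pi(\sigma h_i)\|^2\le d^2\dim\mathcal M .$$
So at least half of the parities satisfy $\sum_i\|\Pi(\sigma h_i)\|^2\le2^{1-d}d^2\dim\mathcal M$. For each of them, and every $m\in\mathcal M$ with values in $[1,R]$,
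$$|\mathbb E[m\sigma h_i]|\le R\,\|\Pi(\sigma h_i)\|\le R\sqrt{2^{1-d}d^2\dim\mathcal M}\le\delta/48=\beta/16 .$$
This is (9). ∎
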